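# How many cracks does the torus correction need in a non-rectangular window?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The torus correction for the random shift test of independence is defined for rectangular windows, and its liberality comes from the cracks that a shift makes in the data. We determine how well it can be extended to other shapes. The window is a polygon, or a convex set with piecewise $C^2$ boundary, containing about $L^2$ pixels. We allow every correction that draws its shifts uniformly from a transitive group of permutations of the pixels. Call the window balanced if opposite normal directions carry equal boundary length. The smallest mean number of cracks has order $L$ for a balanced polygon, $L\log\log L$ for a balanced curved window such as a disk, and $L\log L$ for an unbalanced window such as a triangle. If a small fraction $\varepsilon\ge 1/L$ of the pixels may be discarded, $1/\varepsilon$ replaces $L$ inside the logarithms.

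We then consider the two-sided covariance test with a fixed number of shifts, applied to independent Gaussian fields with a common exponential covariance function. With no data discarded, its smallest attainable liberality has order $1/L$ in a polygon and $(\log\log L)/L$ in a curved window. For certain vector-valued fields it has order $(\log L)/L$ in every unbalanced window. The proofs also show that dissecting a disk into a square, up to a remainder of area $\eta$, takes cuts of total length of order exactly $\log\log(1/\eta)$.

**Keywords:** Independence, Observation window, Random field, Random shift, Scissors congruence, Torus correction

## 1. Introduction

We study non-parametric tests of independence between two stationary spatial processes, observed once in a planar window. For a rectangle, Lotwick and Silverman (1982) glue the opposite edges together and shift one process around the resulting torus. The observed statistic $T_0$ is then ranked among the shifted values $T_1,\dots,T_N$. The procedure uses all the data, sends each location to a uniformly distributed one, and is exact if the shifted process is white noise.

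For autocorrelated data the test can be liberal (Fortin and Payette, 2002). Mrkvička et al. (2021) trace this to the cracks along which a shift separates neighboring observations, and they propose the variance correction instead. They also point out that carrying the torus correction over to unions of rectangles would create more cracks and hence more liberality. This raises the question of how many cracks a given shape forces.

Later work avoids the question. Dvořák et al. (2022) and Wi et al. (2026) reserve the torus correction for rectangles, and the latter prove asymptotic exactness of the variance correction. The finite-sample guarantees of Harris (2020) and Yuan and Shou (2024) concern time series and discard the ends of the record.

In this paper we answer the question, up to constant factors, for polygons and piecewise smooth convex windows. The upper bounds come from explicit wrappings onto a torus. The lower bounds hold for every transitive group of pixel permutations, whether or not it comes from a wrapping.

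The problem is related to classical dissection theory. Hadwiger and Glur (1951) characterized the polygons that can be cut into finitely many pieces and reassembled into a square by translations. Dubins et al. (1963) proved that a disk cannot be squared with scissors, although it can be squared with much more irregular pieces (Laczkovich, 1990). Quantitative results such as Kranakis et al. (2000) count the pieces. On a pixel grid a rearrangement always exists, and what matters is the total length of the cuts. We are not aware of earlier sharp bounds for this length.

Section 2 defines the corrections, states the main theorem and gives the constructions. Section 3 contains the lower bounds, and Section 4 converts crack counts into rejection probabilities. Section 5 discusses the scope of the results. The consequence for dissections is proved in the Appendix.

## 2. Description of methods

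The window $W\subset\mathbb R^2$ is compact and has area 1. It is either a simple polygon or a *curved window*, by which we mean a convex set with piecewise $C^2$ boundary that is not a polygon. The fields $\Phi,\Psi$ are observed on the pixels $X_L=LW\cap\mathbb Z^2$, so $|X_L|=L^2+O(L)$.

We allow a fraction $\varepsilon\ge0$ of the pixels to be discarded, and put
$$\eta=\max(\varepsilon,1/L).$$
Throughout, $\eta$ is below a sufficiently small positive constant. This constant, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on $W$ unless stated otherwise.

### 2.1. Generalized torus correction

A *generalized torus correction* consists of a set $X\subset X_L$ with $n=|X|\ge(1-\varepsilon)|X_L|$ and a transitive group $G$ of permutations of $X$. We write $\mathcal G(L,\varepsilon)$ for the set of these corrections. The test draws $g_1,\dots,g_N$ independently and uniformly from $G$ and uses
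$$T_i=T(\Phi,\Psi\circ g_i;X),\qquad i=0,\dots,N,$$
where $g_0$ is the identity. The usual correction, with shifts uniform on the whole torus, is a special case.

**Remark 1.** The group structure is forced by exchangeability (compare Hemerik and Goeman, 2018). Let $g_1,g_2$ be independent permutations with any common law $\mu$. Suppose that $(\Psi,\Psi\circ g_1,\Psi\circ g_2)$ is exchangeable when $\Psi$ is Gaussian white noise. The permutations can be read off from the three fields, so exchanging the first two shows that $(g_1^{-1},g_1^{-1}g_2)$ has law $\mu\otimes\mu$. Thus $\mu$ is invariant under the group generated by its support, and is therefore uniform on that group. Transitivity says that every pixel is sent to a uniform location.

Let $E$ be the set of pairs $\{x,y\}\subset X$ with $|x-y|=1$. Such a pair is a *crack* of $g$ if $gy-gx\ne y-x$. It is an *open crack* if $|gy-gx|\neq1$. We denote the mean numbers of cracks and open cracks, for $g$ uniform in $G$, by $\kappa(G)$ and $\kappa^\circ(G)$. Clearly $\kappa^\circ\le\kappa$. The first count suits processes that are only stationary. The second suits isotropic processes, whose pieces may also be turned.

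### 2.2. Shape of the observation window

Let $\sigma_W$ be the image of the length measure on $\partial W$ under the outer unit normal. We call $W$ *balanced* if $\sigma_W$ is invariant under $u\mapsto-u$. Since $\sigma_W$ determines a convex set up to translation, a convex window is balanced exactly when it is centrally symmetric. Define $\omega(\eta)$ and $\omega^\circ(\eta)$ as follows.

| Window | Example | $\omega(\eta)$ | $\omega^\circ(\eta)$ |
|---|---|---|---|
| balanced polygon | L-shaped plot | $1$ | $1$ |
| unbalanced polygon | triangle | $\log(1/\eta)$ | $1$ |
| balanced curved | disk | $\log\log(1/\eta)$ | $\log\log(1/\eta)$ |
| unbalanced curved | half-disk | $\log(1/\eta)$ | $\log\log(1/\eta)$ |

**Theorem 1.** *Let $W$ be a polygon or a curved window. For all $L$ and $\varepsilon$ with $\eta$ sufficiently small,*
$$\min_{\mathcal G(L,\varepsilon)}\kappa(G)\asymp L\,\omega(\eta),\qquad \min_{\mathcal G(L,\varepsilon)}\kappa^\circ(G)\asymp L\,\omega^\circ(\eta).$$
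*Both orders are attained by cyclic groups.*

The upper bounds follow from the next two lemmas.

### 2.3. Wrapping a window onto a torus

**Lemma 1.** *The window contains finitely many non-overlapping convex polygons, of total perimeter $O(\omega(\eta))$, that can be translated to tile $[0,1]\times[0,1-\eta]$. If half-turns are also allowed, total perimeter $O(\omega^\circ(\eta))$ suffices.*

*Proof.* Every cut below is a chord of a convex figure assembled from convex pieces. It keeps the pieces convex and increases their total perimeter by at most twice its length.

*Step 1: assembling parallelograms.* We show that finitely many parallelograms, of total area in $[1-\eta,1]$ and total perimeter $p$, can be turned into the rectangle by translations and cuts of length $O(p+1)$.

The parallelograms spanned by $(u,v)$ and by $(u,v+\lambda u)$ are both fundamental domains of the strip $\mathbb Ru+[0,1]v$ modulo $\mathbb Zu$. Hence the first can be turned into the second by cuts of total length at most $|v+\lambda u|$.

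Start with area $A$ and $|u|\ge|v|$. The line $v+\mathbb Ru$ has distance $A/|u|\le\sqrt A$ from the origin, so two such moves produce a square. One of its sides makes an angle of at least $45^\circ$ with the horizontal. A third move replaces the other side by a horizontal one, of length between $\sqrt A$ and $\sqrt{2A}$.

Let $w\le1$ be the integer power of 2 in $(\sqrt A/2,\sqrt A]$. A fourth move gives the non-horizontal side first coordinate $w$. A fifth makes the horizontal side vertical, and a sixth makes the other side $(w,0)$. Each of the six moves costs at most $2\sqrt A$, which is less than the original perimeter.

Stack the rectangles of each width $w$ into a column. Starting with the smallest $w<1$, halve the column by a horizontal cut, put the halves side by side, and add them to the column of width $2w$. These cuts have total length at most 1 and leave one column of width 1. A last cut trims its height.

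*Step 2: the logarithmic bound.* Take the maximal dyadic squares contained in $W$ whose side is at least $c\eta$. For small $c$ they miss an area of at most $\eta$. Those of side $2^{-j}$ lie within $O(2^{-j})$ of the boundary, so there are $O(2^j)$ of them. Their total perimeter is $O(\log(1/\eta))$, and Step 1 applies.

*Step 3: polygons.* The theorem of Hadwiger and Glur (1951) says that a polygon can be dissected by translations into a square of the same area, with finitely many polygonal pieces, if and only if it is balanced. Triangulating the pieces and trimming the square settles the balanced case. If half-turns are allowed, triangulate $W$. A cut along a midline and a half-turn change each triangle into a parallelogram, and Step 1 applies.

*Step 4: convex windows.* We claim that a convex body contains non-overlapping triangles of total perimeter $O(\log\log(1/\eta))$ that miss an area of at most $\eta/2$.

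Choose a support point for each normal direction that is a multiple of $45^\circ$, and triangulate the convex hull of these points. At most eight caps remain. In suitable coordinates, each is the region under a concave function $f$ on $[0,d]$ with $f(0)=f(d)=0$ and $|f'|\le1$.

Put $m_j=2^{2^j}$, and let $f_j$ interpolate $f$ linearly at the multiples of $d/m_j$. On each interpolation interval, $f-f_j$ is at most the length of the interval times the decrease of $f'$ on it. Hence
$$\int_0^d(f-f_j)\le2d^2/m_j^2 .$$

The region under $f_0$ is a triangle. Cut the layer between $f_j$ and $f_{j+1}$ vertically at the multiples of $d/m_{j+1}$. This gives trapezoids, possibly degenerate. Since $m_{j+1}=m_j^2$, the vertical cuts have total length
$$\frac{m_{j+1}}d\int_0^d(f_{j+1}-f_j)\le2d .$$
The remaining sides have total length at most $2\sqrt2\,d$. After the trapezoids are split along diagonals, each layer therefore has total perimeter $O(d)$. Taking $O(\log\log(1/\eta))$ layers proves the claim.

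With half-turns we finish as in Step 3. If $W$ is centrally symmetric, apply the claim to the part of $W$ on one side of a line through the center. Each triangle and its reflection in the center can be translated to form a parallelogram, and Step 1 applies. $\square$

The next lemma passes to the pixel grid, using the familiar helical boundary condition.

**Lemma 2.** *Suppose that $W$ contains finitely many non-overlapping pieces bounded by rectifiable Jordan curves, of total area at least $1-\eta$ and total perimeter $p$. Suppose that they can be translated into $[0,1]\times[0,1-\varepsilon]$ without overlap. Then there is $(X,G)\in\mathcal G(L,\varepsilon)$, with $G$ cyclic, such that for every $g\in G$ and $h\in\mathbb Z^2$*
$$x+h\in X\quad\text{and}\quad g(x+h)-gx=h\tag{1}$$
*for all but $O(|h|pL)$ pixels $x\in X$. If half-turns are also used, the same holds with $\pm h$ on the right of (1).*

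*Proof.* The isoperimetric inequality gives $p\ge1$. Magnify everything by $L$. The points of a piece within distance 4 of its boundary have area at most a constant times its perimeter. For perimeter above 1 this follows by covering the boundary with disks, and otherwise from the isoperimetric inequality.

Let $X'$ consist of the pixels that lie in a piece at distance more than 2 from its boundary. Comparing pixels with unit squares gives $|X'|\le(1-\varepsilon)L^2$. Since $\eta-\varepsilon\le1/L$, it also shows that at least $(1-\varepsilon)L^2-O(pL)$ pixels of $X'$ have all four neighbors in $X'$ and in the same piece.

Each piece is moved by a map $x\mapsto v\pm x$. Rounding each $v$ to a nearest lattice vector gives an injection of $X'$ into the lattice points of the magnified rectangle.

Choose $X$ with $X'\subset X\subset X_L$ and
$$n=\max\{|X'|,\lceil(1-\varepsilon)|X_L|\rceil\}=(1-\varepsilon)L^2+O(L).$$
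Put $m=\lfloor L\rfloor$ and $Y=\{(i,j)\in\mathbb Z^2:0\le i<m,\ 0\le i+jm<n\}$. This set has $n$ points and misses only $O(L)$ lattice points of the rectangle. Keep the injection wherever it takes values in $Y$, and extend it arbitrarily to a bijection $X\to Y$. Composing with $(i,j)\mapsto i+jm$ gives a bijection $\psi:X\to\mathbb Z/n\mathbb Z$. Let $G$ consist of the maps $x\mapsto\psi^{-1}(\psi(x)+v)$, $v\in\mathbb Z/n\mathbb Z$.

Call $x$ regular if its four neighbors are in $X$ and there is a sign $\theta(x)$ with
$$\psi(x\pm e_1)-\psi(x)=\pm\theta(x),\qquad\psi(x\pm e_2)-\psi(x)=\pm\theta(x)m .$$
If only translations were used, we require $\theta(x)=1$. All but $O(pL)$ pixels are regular.

If $x$ and $gx$ are regular, then $g(x+e)-gx=\theta(x)\theta(gx)e$ for every unit lattice vector $e$. This sign is the same at two adjacent such pixels, as their common edge shows. Now fix a lattice path of length $O(|h|)$ from $0$ to $h$. The conclusion holds at $x$ unless the translate of this path by $x$ contains a pixel $y\in X$ with $y$ or $gy$ irregular. This excludes $O(|h|pL)$ pixels. $\square$

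## 3. Lower bounds on the number of cracks

We count the positions of a finite configuration $A\cup B$ in which $A$ is inside a set and $B$ is outside, and subtract the same count with the roles reversed. When this difference is summed over the cells of a partition, a boundary between two cells cancels. Only positions that meet three cells contribute. The outer boundary of the window has no partner, so its contribution must be matched by such positions, and this must happen at many separate scales.

### 3.1. From a permutation group to a stationary partition

For finite, non-empty, disjoint $A,B\subset\mathbb Z^2$ and finite $U\subset\mathbb Z^2$, put
$$Q_U(A,B)=\#\{z\in\mathbb Z^2:z+A\subset U,\ (z+B)\cap U=\emptyset\},\qquad D_U(A,B)=Q_U(A,B)-Q_U(B,A).$$
For a partition of $\mathbb Z^2$, write $x\not\sim y$ if $x$ and $y$ lie in different cells. Let $I(A,B)$ be the event that $A$ lies in one cell and that this cell does not meet $B$. Let $J(A,B)=I(A,B)\setminus I(B,A)$. This is the event that $I(A,B)$ holds and $B$ meets at least two cells.

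Fix $(X,G)\in\mathcal G(L,\varepsilon)$ and let $Z=X_L\setminus X$. We treat two cases together:

- $K=\kappa(G)$ and $H$ is the trivial group;
- $K=\kappa^\circ(G)$ and $H$ is the group of the eight linear isometries of $\mathbb Z^2$.

We may assume that $K\le c_0L^2$ for a small constant $c_0$, since otherwise the lower bounds are trivial.

**Lemma 3.** *We have $K\gtrsim L$. Moreover, there is a translation invariant measure $\nu$ on the partitions of $\mathbb Z^2$ such that*
$$\nu(0\not\sim v)\lesssim|v|K,\qquad v\in\mathbb Z^2,\tag{2}$$
*and, for all $A,B$ as above,*
$$\frac1{|H|}\sum_{\rho\in H}\big[D_{X_L}(\rho A,\rho B)-D_Z(\rho A,\rho B)\big]\le\nu(J(A,B))+\nu(J(B,A)).\tag{3}$$

*Proof. Step 1: an invariant graph.* Consider first $K=\kappa^\circ(G)$. Let $\mathcal O$ run over the orbits of $G$ on unordered pairs of pixels. Then
$$K=\sum_{\mathcal O}\frac{|\mathcal O\cap E|\,|\mathcal O\setminus E|}{|\mathcal O|}\ge\frac12\sum_{\mathcal O}\min(|\mathcal O\cap E|,|\mathcal O\setminus E|).$$
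Let $\Gamma$ be the union of the orbits that have a majority of their pairs in $E$. It is a $G$-invariant graph on $X$ with $|\Gamma\triangle E|\le2K$.

For $K=\kappa(G)$, regard $E$ as a directed graph in which $(x,x+e_i)$ has color $i$. The same argument with ordered pairs, applied to each color, gives an invariant directed colored graph $\Gamma$ with $|\Gamma\triangle E|\le2K$.

Call $x$ *good* if every lattice point within $\ell^1$-distance 10 of $x$ belongs to $X$ and is not incident with $\Gamma\triangle E$. Only $O(K+L+|Z|)$ pixels are not good, so a good pixel exists when $c_0$ and $\eta$ are small. By transitivity, every ball of radius 9 in $\Gamma$ is isomorphic to a lattice ball.

In particular, $\Gamma$ has $2n$ edges. The graph $E$ has $2n-b/2$ edges, where $b$ is the number of lattice edges leaving $X$. Hence $b\le4K$. Counting occupied rows and columns gives $b\ge4\sqrt n$, so $K\ge\sqrt n\gtrsim L$. It also follows that only $O(K+b)=O(K)$ pixels of $X$ are not good.

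*Step 2: an action of $\mathbb Z^2$.* We unroll $\Gamma$ in the manner known for graphs that are locally a lattice (Thomassen, 1991; Benjamini and Ellis, 2016).

In the directed case a *frame* is just a pixel, and $\tau_i$ follows the edge of color $i$. In the undirected case a frame based at $x$ is a triple $(x,y,z)$, where $y,z$ are distinct $\Gamma$-neighbors of $x$ with a second common neighbor $w$. Let $y'\neq x$ be the neighbor of $y$ whose only common neighbor with $x$ is $y$, and define $z'$ likewise. Put
$$\tau_1(x,y,z)=(y,y',w),\qquad\tau_2(x,y,z)=(z,w,z').$$
In the lattice, these maps translate a frame along its first and second leg.

In both cases each pixel carries $|H|$ frames, and $\tau_1,\tau_2$ are commuting permutations of the frames. Indeed, these facts hold in the lattice and can be checked inside balls of radius 9. Write $\tau^h=\tau_1^{h_1}\tau_2^{h_2}$.

Denote the frames at a good pixel $x$ by $[x,\rho]$, $\rho\in H$, where $[x,\rho]=(x,x+\rho e_1,x+\rho e_2)$ in the undirected case. For a unit lattice vector $e$ we have
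$$\tau^e[x,\rho]=[x+\rho e,\rho].\tag{4}$$

*Step 3: two arrangements of the same cells.* Let $\Pi$ be the partition of $\mathbb Z^2$ whose cells are the lattice-connected components of the good pixels, the other pixels of $X$ as singletons, the set $Z$, and the set $\mathbb Z^2\setminus X_L$.

For a frame $\varphi$, let $\Pi_\varphi$ consist of the lattice-connected components of $\{h:\tau^h\varphi\text{ is based at a good pixel}\}$, with all other points as singletons. Define
$$\nu_0=\frac1{|H|}\sum_{\rho\in H}\sum_{z\in\mathbb Z^2}\delta_{\rho^{-1}(\Pi-z)},\qquad\nu_1=\frac1{|H|}\sum_\varphi\delta_{\Pi_\varphi},\qquad\nu=\nu_0+\nu_1 .$$
Both measures are translation invariant, the second because $\Pi_{\tau^h\varphi}=\Pi_\varphi-h$.

Adjacent points can be separated only at a pixel of $X$ that is not good, or across the boundary of $X_L$. This gives (2) for unit vectors. Summing along a path gives it for all $v$.

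By (4) and induction along paths, the cell of $0$ in $\Pi_{[x,\rho]}$ equals the cell of $0$ in $\rho^{-1}(\Pi-x)$ whenever $x$ is good. At the other pixels of $X$ both cells are $\{0\}$. Thus the cell of $0$ has the same distribution under $\nu_1$ as under the terms of $\nu_0$ with $z\in X$.

Translate $A$ and $B$ so that $0\in A$. Then $I(A,B)$ depends only on the cell of $0$. Adding the terms with $z\in Z$ and with $z\notin X_L$, we obtain
$$\nu_0(I(A,B))=\nu_1(I(A,B))+\frac1{|H|}\sum_\rho\big[Q_Z(\rho A,\rho B)+Q_{X_L}(\rho B,\rho A)\big].$$
All terms are finite. Subtracting the same identity with $A$ and $B$ exchanged shows that the left side of (3) equals
$$\big[\nu_1(I(A,B))-\nu_1(I(B,A))\big]+\big[\nu_0(I(B,A))-\nu_0(I(A,B))\big].$$
This is at most $\nu_1(J(A,B))+\nu_0(J(B,A))$. $\square$

To bound the right side of (3), we classify the intervals that the cells cut from lines by their length. Dividing perimeter among scales in this way is an idea used by Cheeger et al. (2011).

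For $v\in\mathbb Z^2\setminus\{0\}$, a *$v$-run* is a maximal progression $x,x+v,x+2v,\dots$ within one cell. Let $\gamma_v(m)$ be the $\nu$-measure of the event that a $v$-run of exactly $m$ points starts at $0$. By (2),
$$\sum_{m\ge1}\gamma_v(m)\lesssim|v|K.\tag{5}$$

### 3.2. Unbalanced case

Let $W$ be unbalanced and $K=\kappa(G)$. We prove that $K\gtrsim L\log(1/\eta)$. We use three-point configurations; such configuration counts also serve to estimate $\sigma_W$ in stereology (Kiderlen and Jensen, 2003).

Let $\sigma'$ be $\sigma_W$ minus its reflection, and put
$$\mu(a,b)=\int\big(\min(a\cdot u,\,b\cdot u)\big)_+\,\sigma'(\mathrm du).$$
Suppose that $\mu$ vanished identically. Replacing $a$ by $\lambda a$ and letting $\lambda\to\infty$ would give $\int_{a\cdot u>0}(b\cdot u)_+\,\sigma'(\mathrm du)=0$ for all $a,b$. As $a$ varies, the sets $\{a\cdot u>0\}$ cut all initial open arcs from the half-circle $\{b\cdot u>0\}$. So $\sigma'$ would vanish on every open half-circle, a contradiction.

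The function $\mu$ is continuous, positively homogeneous and odd. We can therefore fix linearly independent $a,b\in\mathbb Z^2$ with $\mu=\mu(a,b)>0$.

Take $A=\{0\}$ and $B=\{ra,rb\}$, where $r$ is a positive integer. For a half-plane with outer normal $u$, the positions counted by $Q(A,B)$ form a strip of width $r(\min(a\cdot u,b\cdot u))_+$. For $Q(B,A)$, replace $u$ by $-u$.

For $LW$, the corners change the corresponding areas by $O(r^2)$. Elsewhere the boundary stays within $O(r^2/L)$ of its tangent over distances $O(r)$, which again changes the areas by $O(r^2)$. Passing from areas to lattice counts costs $O(L)$. Hence
$$D_{X_L}(A,B)=\mu rL+O(r^2+L),\qquad|D_Z(A,B)|\le|Z|\lesssim\varepsilon L^2 .$$
For a large constant $c_1$, the left side of (3) is thus at least $\mu rL/2$ whenever $c_1\eta L\le r\le L/c_1$.

The event $J(B,A)$ is empty. On $J(A,B)$ the points $0,ra,rb$ lie in three different cells. We claim that in one of the collinear triples
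$$r(-2a,\,0,\,a),\quad r(-2b,\,0,\,b),\quad r(-2b,\,a,\,2a+2b),\quad r(-2a,\,b,\,2a+2b)$$
the middle point shares a cell with neither end point. If this fails for the first two triples, then $-2ra$ and $-2rb$ lie in the cell of $0$. The point $2ra+2rb$ cannot share a cell with both $ra$ and $rb$, so the third or the fourth triple has the property.

The middle point then lies in a $v$-run of fewer than $3r$ points, for the corresponding $v\in\{a,b,a+2b,2a+b\}$. By translation invariance and (3),
$$\frac{\mu L}2\le\sum_v\sum_{m<3r}\frac mr\,\gamma_v(m).$$
Sum this over the powers of two $r$ in the admissible range. Their number has order $\log(1/\eta)$. For each $m$, the coefficients $m/r$ with $r>m/3$ add up to at most 6. Now (5) gives $L\log(1/\eta)\lesssim K$. $\square$

### 3.3. Curved case

Let $W$ be curved and $K=\kappa^\circ(G)$. We prove that $K\gtrsim L\log\log(1/\eta)$.

Some boundary arc has non-zero curvature. After a lattice symmetry, part of the upper boundary is the graph of a $C^2$ function $f$ with
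$$|f'|\le M,\qquad f''\le-1/M,$$
on a compact interval in the interior of the projection of $W$.

*The configurations.* Let $c_1\eta\le t\le t_0$, where $c_1$ is a large and $t_0$ a small constant. Put
$$\delta=\lceil tL\rceil,\qquad s=\lceil2\sqrt{ML\delta}\,\rceil,\qquad\ell=4\lceil t^{1/4}L\rceil .$$
Let $\mathcal A$ be the set of integer pairs $a=(a_{-1},a_1)$ with
$$|a_{\pm1}|\le\ell/4,\qquad a_{-1}+a_1\le-2\delta .$$
Put $a_0=0$ and $x_i=(is,a_i)$ for $i=-1,0,1$. Attach to each $x_i$ a lower leg $\{x_i-ye_2\}$ and an upper leg $\{x_i+(\delta+y)e_2\}$, where $y=0,\dots,\ell$. Let $A_a$ be the union of the three lower legs and $B_a$ the union of the three upper legs.

We use the following multiplicity bound repeatedly.

> **(M)** Fix a set $U$, an index $i$ and the point $z+x_i$. Then at most $\delta^2$ values $a\in\mathcal A$ satisfy $z+A_a\subset U$ and $(z+B_a)\cap U=\emptyset$.

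Indeed, each of the other two points ranges over a vertical interval of length at most $\ell$. Two admissible positions differ by less than $\delta$, since otherwise the higher one would lie both in $U$ and in the upper leg of the lower one.

*The left side of (3).* The point $x_0$ lies in the convex hull of $B_a$, because $a_{-1}+a_1\le-2\delta$. Since $W$ is convex, $Q_{X_L}(\rho B_a,\rho A_a)=0$ for all $\rho$.

Next take an integer $j$ with $(j\pm s)/L$ in the domain of $f$. The number of such $j$ has order $L$. For $i=-1,0,1$, choose an integer $y_i$ with
$$Lf\big((j+is)/L\big)-\delta<y_i\le Lf\big((j+is)/L\big).$$
There are $\delta^3$ choices. Put $z=(j,y_0)$ and $a_i=y_i-y_0$. For small $t_0$,
$$|a_{\pm1}|\le Ms+\delta\le\ell/4,\qquad a_{-1}+a_1\le-\frac{s^2}{ML}+2\delta\le-2\delta .$$
So $a\in\mathcal A$. Also $z+B_a$ misses $X_L$, and $z+A_a\subset X_L$ for small $t_0$. Hence $\sum_aQ_{X_L}(A_a,B_a)\gtrsim L\delta^3$.

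By (M), $\sum_aD_Z(\rho A_a,\rho B_a)\le\delta^2|Z|\lesssim\delta^2\varepsilon L^2$. For large $c_1$, summing (3) over $\mathcal A$ therefore gives
$$L\delta^3\lesssim\sum_{a\in\mathcal A}\big[\nu(J(A_a,B_a))+\nu(J(B_a,A_a))\big].\tag{6}$$

*The right side of (6).* On $J(A_a,B_a)$ there are two possibilities.

First, some upper leg, say leg $i$, may meet two cells. Translate its lowest point to $0$. The vertical run through $0$ contains neither $-\delta e_2$ nor the whole leg. So it starts at one of $\delta$ positions and has at most $\delta+\ell\le2\ell$ points. By (M), applied to the cell of $-\delta e_2$, a given partition lies in the translated event for at most $\delta^2$ values of $a$. The total contribution is at most
$$3\delta^2\sum_{m\le2\ell}\min(m,\delta)\,\gamma_{e_2}(m).$$

Second, each upper leg may lie in a single cell, with legs $0$ and $i$ in different cells for $i=1$ or $i=-1$. Call this event $J_{a,i}$. Both legs contain a point at every integer height $y\in[\delta+\ell/4,\,\delta+3\ell/4]$. For each such $y$, translate $(0,y)$ to the origin. The translated event implies $0\not\sim ise_1$.

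A given partition lies in the translated event for at most $\delta^3$ pairs $(y,a)$. Indeed, the vertical run through $0$ must start at a height in $(-y,-y+\delta]$, which leaves at most $\delta$ values of $y$. For each of them, (M) applies to the cell of $-ye_2$. Therefore, by (2),
$$\frac\ell2\sum_a\nu(J_{a,i})\le\delta^3\,\nu(0\not\sim se_1)\lesssim\delta^3sK .$$

These two estimates use only $|a_{\pm1}|\le\ell/4$. With up and down exchanged, they apply equally to $J(B_a,A_a)$. Since $s/\ell\lesssim t^{1/4}$, inequality (6) becomes
$$L\lesssim\sum_{m\le2\ell}\min(m/\delta,1)\,\gamma_{e_2}(m)+t^{1/4}K.\tag{7}$$

*Summing over scales.* Use (7) with $t_j=t_0^{5^j}$ for all $j\ge0$ such that $t_j\ge c_1\eta$. The number of these indices has order $\log\log(1/\eta)$.

For small $t_0$ we have $2\delta_{j+1}\le2\ell_{j+1}\le\delta_j$. Fix $m$ and consider the indices with $m\le2\ell_j$. The last of them contributes a coefficient of at most 1. For the earlier ones, taken in reverse order, $m/\delta_j$ is at most $1,\frac12,\frac14,\dots$. Hence the total coefficient of $\gamma_{e_2}(m)$ is at most 3. Also $\sum_jt_j^{1/4}\lesssim1$. Now (5) gives $L\log\log(1/\eta)\lesssim K$.

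Together with Section 3.2, the bound $K\gtrsim L$ of Lemma 3 and the inequality $\kappa\ge\kappa^\circ$, this completes the proof of Theorem 1. $\square$

## 4. Liberality in the random field case

Let the fields take values in $\mathbb R^q$. The statistic is the sample covariance, summed over the coordinates:
$$T_i=\frac1{n-1}\sum_{x\in X}\big(\Phi(x)-\bar\Phi\big)\cdot\big(\Psi(g_ix)-\bar\Psi\big).$$
Fix $1\le k\le N$ and put $\alpha=k/(N+1)$. The test rejects if at most $k$ of the values $|T_0|,\dots,|T_N|$ are at least $|T_0|$. Denote its rejection probability by $\alpha(G)$.

For comparison we also consider the variance correction with factor $1/n_i$. Let $v_0=0$, and let $v_1,\dots,v_N$ be independent and uniform on the lattice points with $|v|\le\beta L$. Here $\beta>0$ is fixed and so small that $X_L\cap(X_L+v_i)$ always has $n_i\ge|X_L|/2$ points. We rank the absolute values of $S_i=\sqrt{n_i}\,T_i$, where $T_i$ is now the sample covariance of $\Phi$ and $\Psi(\cdot-v_i)$ on this intersection. Thus we center at the known null mean 0, whereas Mrkvička et al. (2021) subtract the average of the $T_i$.

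In this section the constants, including the threshold for $\eta$, may also depend on $N$, $\beta$ and the covariance function. Unless stated otherwise, matrix norms and inner products are those of Frobenius.

**Theorem 2.** *Let $W$ be a polygon or a curved window. Let $\Phi,\Psi$ be independent stationary Gaussian fields on $\mathbb Z^2$ with the same covariance function $C(h)=\operatorname{cov}(\Phi(0),\Phi(h))$. Assume that $\sum_h|h|\,\|C(h)\|<\infty$ and that the spectral density is everywhere positive definite. For $\eta$ sufficiently small, the following hold.*

*(a) If $q=1$ and $C(h)$ is a strictly decreasing function of $|h|$, then*
$$\min_{\mathcal G(L,\varepsilon)}\big(\alpha(G)-\alpha\big)\asymp\omega^\circ(\eta)/L .$$

*(b) If $C(e_i)\ne0$ and $C(h)\ne C(e_i)$ for all $h\ne e_i$, $i=1,2$, then*
$$\min_{\mathcal G(L,\varepsilon)}\big(\alpha(G)-\alpha\big)\asymp\omega(\eta)/L .$$

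*(c) The variance correction described above has rejection probability $\alpha+O(1/L)$.*

*Proof.* We may assume that the means are zero. Let $F(R)$ be the rejection probability when $(T_0,\dots,T_N)$ is centered Gaussian with covariance matrix $R$. This function is bounded, and smooth on the positive definite matrices.

Let $\Delta=\operatorname{diag}(1,r_1,\dots,r_N)$ with all $r_i$ in a fixed interval $[c,1]$, $c>0$. By compactness, for every covariance matrix $R$,
$$F(R)=F(\Delta)+\langle\nabla F(\Delta),R-\Delta\rangle+O(\|R-\Delta\|^2).\tag{8}$$
Under $\Delta$, and given $T_0$, the events $|T_i|\ge|T_0|$ are independent. The probability of the $i$th has a positive derivative in $r_i$, and the test rejects when at most $k-1$ of these $N$ events occur. Hence $\partial F/\partial r_i<0$. Since $F=\alpha$ at the identity matrix, compactness gives
$$F(\Delta)-\alpha\asymp\sum_{i=1}^N(1-r_i).\tag{9}$$

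Let $\Sigma$ be the covariance matrix of either field on $X$. Its eigenvalues are bounded above and away from zero, so $V=\operatorname{tr}\Sigma^2\asymp n$. We have $(n-1)T_i=\Phi^\top B_i\Psi$, where $B_i$ is the centering projection times the permutation matrix $U_i$ of $g_i$.

Given $\Phi$ and the permutations, the statistics are centered Gaussian, with covariance proportional to
$$R_{ij}=\Phi^\top B_i\Sigma B_j^\top\Phi/V .$$
The matrices $B_i\Sigma B_j^\top$ have bounded operator norm. Given the permutations, $R_{ij}$ therefore has bounded mean $\bar R_{ij}$ and variance $O(1/n)$. The centering projection differs from the identity by a matrix of rank $q$, so
$$\bar R_{ij}=\frac1V\sum_{x,y\in X}\big\langle C(y-x),\,C(g_jy-g_ix)\big\rangle+O(1/n).\tag{10}$$

If $i\neq j$, one of $g_ix$ and $g_jy$ is uniform on $X$ and independent of the other. Thus $\mathbb E\|C(g_jy-g_ix)\|=O(1/n)$, and $\mathbb E|\bar R_{ij}|=O(1/n)$.

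For $i=j$, the first term of (10) is $r_i=\operatorname{tr}(\Sigma U_i\Sigma U_i^\top)/V$. It is bounded away from zero, $r_0=1$, and
$$1-r_i=\frac1{2V}\sum_{x,y\in X}\big\|C(y-x)-C(g_iy-g_ix)\big\|^2\ge0.\tag{11}$$
Taking expectations in (8), first given the permutations, yields
$$\alpha(G)=\mathbb E F(\Delta)+O(L^{-2}).$$
By (9), it remains to estimate $\mathbb E(1-r_1)$.

In case (a), every open crack contributes at least a positive constant to the sum in (11). In case (b) every crack does, because $C(h)\to0$ as $|h|\to\infty$. Theorem 1 now gives the lower bounds, which dominate the error $O(L^{-2})$.

For the upper bounds, use the corrections of Lemmas 1 and 2, with half-turns in case (a). We have
$$1-r_1=\frac1V\sum_{x,y\in X}\big\langle C(y-x),\,C(y-x)-C(g_1y-g_1x)\big\rangle .$$
By Lemma 2, only $O(|h|pL)$ terms with $y-x=h$ are non-zero; in case (a) we use $C(-h)=C(h)$. Hence $1-r_1\lesssim p/L$, where $p\lesssim\omega^\circ(\eta)$ in case (a) and $p\lesssim\omega(\eta)$ in case (b).

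For (c), put $n=|X_L|$ and $V=n\sum_h\|C(h)\|^2$. Again $\sqrt n\,S_i=\Phi^\top B_i\Psi$ with $B_i$ of bounded operator norm, and we define $R$ as before. Only $O(|h|L)$ points leave an intersection window under translation by $h$, so $\bar R_{ii}=1+O(1/L)$. For $i\ne j$,
$$|\bar R_{ij}|\lesssim\frac1n+\sum_h\|C(h)\|\,\|C(h+v_i-v_j)\| .$$
This has expectation $O(1/n)$, because $v_i-v_j$ takes each value with probability $O(1/n)$. Now apply (8) with $\Delta$ the identity matrix. $\square$

**Remark 2.** Case (a) contains the exponential covariance used in the simulations of Mrkvička et al. (2021), at any fixed scale. Its lattice spectral density is the periodization of a positive function. Case (b) requires $q\ge2$, since a scalar covariance function is even. An example is
$$\Phi(x)=\big(\xi(x),\ \zeta(x)+\xi(x-e_1)+2\xi(x-e_2)\big),$$
where $\xi,\zeta$ are independent standard Gaussian white noises. The upper right entry of $C(h)$ is 1 at $e_1$, 2 at $e_2$ and 0 elsewhere.

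## 5. Discussion

The torus correction can be extended to every window considered here, with all data retained and at most a logarithmic increase in the number of cracks. The order of a rectangle is attainable exactly for the balanced polygons. For the other windows the increase cannot be avoided by any choice of transitive group.

In the Gaussian models of Theorem 2, every generalized torus correction is liberal once $\eta$ is small. With no data discarded, the variance correction has a strictly smaller order of level error than all of them in a curved window. For the fields in case (b), the same is true in every unbalanced window. The extra factors grow slowly and we have not evaluated the constants, so these results do not rank the methods at a given sample size.

The lower bounds concern shifts drawn independently and uniformly from a transitive group. They do not cover intransitive groups, shifts restricted to part of a group, or the dependent draws of Besag and Clifford (1989) and Ramdas et al. (2023). Theorem 1 makes no assumption on the data, so it also applies to rearranging the pixels of a point pattern. We have converted it into rejection probabilities only for Gaussian fields.

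## Appendix A. Dissections with a small remainder

**Theorem 3.** *Let $W$ be a polygon or a curved window, and let $\eta>0$ be small. Consider finite families of non-overlapping pieces of $W$, bounded by rectifiable Jordan curves and of total area at least $1-\eta$, that can be moved into the unit square without overlap. The infimum of their total perimeter has order $\omega(\eta)$ if the moves are translations, and order $\omega^\circ(\eta)$ if they are arbitrary isometries.*

*Proof.* The upper bounds are Lemma 1. Let $p\ge1$ be the total perimeter of such a family, and take $L=1/\eta$ and $\varepsilon=0$. For translations, Lemma 2 gives a correction with $\kappa(G)\lesssim pL$, so $p\gtrsim\omega(\eta)$ by Theorem 1.

For isometries only curved windows need an argument. Magnify by $L$. Let $\Pi$ be the partition of the plane into the interiors of the pieces, the complement of $LW$, and singletons. Let $\Pi'$ be the $L\mathbb Z^2$-periodic partition into the interiors of the moved pieces and singletons.

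Pull both partitions back to $\mathbb Z^2$ by $h\mapsto z+\rho h$. Give $\rho$ the uniform distribution on $O(2)$. Give $z$ Lebesgue measure on $\mathbb R^2$ for $\Pi$, and on $[0,L]^2$ for $\Pi'$. This defines translation invariant measures $\nu_0$ and $\nu_1$. As in Lemma 3, the cell of $0$ has the same distribution under $\nu_1$ as under the part of $\nu_0$ with $z\in LW$.

If two points at distance 1 lie in different cells, then one of them is a singleton or lies in a piece within distance 1 of its boundary. In $LW$, or in one period, such points have area $O(\eta L^2+pL)=O(pL)$. So (2) holds with $K=pL$.

The proof of (3) is unchanged. Now $Z$ is empty, and the left side becomes the average of $D_U(A,B)$ over the sets $U=(\rho^{-1}LW-z)\cap\mathbb Z^2$, with $\rho\in O(2)$ and $z\in[0,1)^2$.

For the configurations of Section 3.3, every term of this average is non-negative by convexity. The bounds on $f$ hold uniformly for all $z$ and for a set of $\rho$ of positive measure. Hence (6) holds, and the rest of that section gives $pL\gtrsim L\log\log(1/\eta)$. $\square$
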